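# Threshold Structure of All Equilibria in the Intrusion Prevention Stopping Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal stopping game that Hammar and Stadler introduced as a model of intrusion prevention. Their main theorem concerns best responses to a fixed opponent and leaves the form of the equilibria open. We determine this form. Under an explicit condition on the parameters, *every* Nash equilibrium has threshold structure, even when strategies may depend on the whole history. The defender is passive below a belief threshold and stops with a monotone probability above it. The attacker starts intrusions to raise low beliefs and abandons them to cap high ones. The condition holds for the published parameters with any observation distributions, and it cannot be removed. For one defensive action, we show that the game is solved exactly by a randomized CUSUM rule with two reflecting barriers. We also determine when a pure equilibrium exists and show that the published claim on the defender's best responses needs correction.

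## I. Introduction

An operator who sees only noisy alerts must decide when to act against an intruder, and the intruder can adapt to the operator's rule. Hammar and Stadler [1] model this conflict as a zero-sum stopping game with one-sided partial observability. Their Theorem 1, which also appears in [2], makes three statements:

- A mixed equilibrium exists, and a pure one exists if the defender's belief reveals the state.
- If the observations are totally positive of order 2 (TP2), the defender has a threshold best response to every stationary attacker. The thresholds are non-increasing in the number of remaining stops.
- The attacker has a threshold best response to certain monotone defenders.

These statements do not say how either player behaves in equilibrium. An equilibrium strategy must make the opponent willing to randomize, which a best response need not do. In this paper, we analyze the equilibria directly. Our proofs do not use the theorem of [1].

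We make three contributions. First, we prove that all equilibria have threshold structure, for any number of stops and without a TP2 assumption, under a condition that covers the instance evaluated in [1]. Second, we solve the game with one stop and give a necessary and sufficient condition for a pure equilibrium. Third, we mark the limits of such results. Our condition cannot be dropped, equilibrium thresholds need not be ordered as in [1], and the second statement above is false as written.

## II. The Intrusion Prevention Use Case

A defender monitors an IT infrastructure through alerts. It has $L$ defensive actions, which it takes in a fixed order. The last one closes the gateway. An action is costly when there is no intrusion and is rewarded when it hits one. The attacker sees the alerts and the defender's past actions. It chooses when to start an intrusion and when to quit.

## III. Formalizing the Use Case

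We use the game $\Gamma$ of [1], with more general parameters, and write payoffs as losses of the defender.

**States and actions.** The state is $0$ (no intrusion), $1$ (intrusion), or $\emptyset$ (game over). At each time $t=1,2,\dots$, the players simultaneously choose stop ($S$) or continue ($C$). The number of stops the defender has left is $l\in\{1,\dots,L\}$.

**Transitions.** An attacker stop moves state $0$ to $1$ (the attacker *starts*) and state $1$ to $\emptyset$ (it *quits*). If the attacker continues in state $1$, the intrusion survives with probability $\rho_l=1-\phi_l\in[0,1]$; otherwise the game ends. The defender's last stop also ends the game.

**Losses.** In state $0$, the defender loses $c_l>0$ if it stops. In state $1$, if the attacker continues, the defender loses $g>0$ by continuing and gains $r_l>0$ by stopping. All other payoffs are zero. The defender minimizes, and the attacker maximizes, the expected total loss discounted by $\gamma\in(0,1)$. In [1], $c_l=-R_{cost}/l$, $r_l=R_{st}/l$, and $g=-R_{int}$.

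**Observations.** At each $t\ge2$, an observation $o_t$ is drawn from a finite set, with distribution $f_0$ in state $0$ and $f_1$ in state $1$. We put $\Lambda=f_1/f_0\in[0,\infty]$.

**Strategies.** The *public history* consists of the observations and the defender's actions. A defender strategy maps public histories to stop probabilities. An attacker strategy may also depend on the states. As in [5], we do not require stationarity, and the defender is not told when the attacker deviates.

**Beliefs.** Let $b$ be the probability of state $1$ given the public history, and let $z=b/(1-b)$ be the *odds*. Thresholds in $z$ are thresholds in $b$. The game of [1] starts at $b=0$; we allow any initial belief $b<1$. A history is *reached* if it has positive probability, the game is not over, and $b<1$. We describe play at such a history by three numbers:

- $p$, the probability that the defender stops;
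- $x$, the probability that the attacker starts, given state $0$;
- $k\in[0,z]$, which is $z$ times the probability that the attacker does not quit, given state $1$.

By Bayes' rule, the next odds are $y\Lambda(o)$, where
$$y=\frac{x+\rho_lk}{1-x}.$$

## IV. Game-Theoretic Analysis

### A. The Stage Game and the Thresholds

Let $F_l(m)$ be the value of the game with $l$ stops when states $0$ and $1$ have weights $m=(m_0,m_1)\ge0$. It is positively homogeneous, and $F_0=0$. Define
$$V_l(z)=F_l(1,z),\qquad G_l(q)=\sum_oF_l\big(q_0f_0(o),\,q_1f_1(o)\big),$$
$$\hat G_l(\beta)=G_l(1-\beta,\beta),\qquad M_l=\max_{\beta\in[0,1]}\hat G_l(\beta).$$
Thus $M_l$ is the value when the attacker may choose the state just before an observation.

For $(k,x)\in[0,m_1]\times[0,m_0]$, put $q=(m_0-x,\ x+\rho_lk)$ and
$$Q^C=gk+\gamma G_l(q),\qquad Q^S=c_lm_0-r_lk+\gamma G_{l-1}(q).$$
Lemma 1 in Appendix A shows that $F_l$ is concave and that
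$$F_l(m)=\max_{k,x}\min\{Q^C,Q^S\}.\tag{1}$$

For $m_0=1$ and $k\ge0$, let $H_l(k)=\max_x\min\{Q^C,Q^S\}$. This function is continuous and concave, and it tends to $-\infty$. We write $[\kappa_l,\bar\kappa_l]$ for its set of maximizers. We write $[\eta_l,\bar\eta_l]$ for the set of odds $\beta/(1-\beta)$ of the maximizers of $\hat G_l$, so that $[\eta_0,\bar\eta_0]=[0,\infty]$. Each interval is a single point unless there is a tie.

**Condition 1.** For each $l\in\{2,\dots,L\}$, either $r_l\ge\gamma\rho_lM_{l-1}$ or $\rho_l\le\rho_{l-1}$.

The first alternative says that being hit by a stop outweighs what the attacker can earn afterwards. Condition 1 holds if $L=1$, if $\phi_l$ is constant, or if $r_l\ge c_1+\dots+c_{l-1}$ for all $l$. Section V verifies it for the instance of [1].

### B. The Structure of Equilibria

**Theorem 1.**

**(A)** *$\Gamma$ has a Nash equilibrium in which the attacker's strategy depends only on $l$, $z$, and the state. From the initial belief $0$, a pure equilibrium exists if and only if $f_0$ and $f_1$ have disjoint supports.*

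*In the remaining parts, the supports overlap. Parts (B) and (C) hold at every reached history of every Nash equilibrium, from every initial belief.*

**(B)** *Under Condition 1, there are thresholds $\alpha_l\in\big[\frac{(1-\gamma)c_l}{r_l+g},\,\kappa_l\big]$, independent of the equilibrium, such that*
$$p=0\ \text{ if }z<\alpha_l,\qquad p>0\ \text{ if }z>\alpha_l,\qquad p\ge\frac{g}{g+r_l}\ \text{ if }z>\kappa_l.$$
*For any two reached histories with the same $l$, possibly in different equilibria,*
$$z<z'\ \text{ and }\ z<\kappa_l\quad\Longrightarrow\quad p\le p'.\tag{2}$$
*Moreover,*
$$p\,(r_l-\gamma\rho_lM_{l-1})\le(1-p)(g+\gamma\rho_lM_l).\tag{3}$$

**(C)** *For all parameters, the attacker quits according to*
$$\min\{z,\kappa_l\}\le k\le\min\{z,\bar\kappa_l\}.\tag{4}$$
*Under Condition 1, there are also thresholds $\theta_l\in(0,\infty)$, independent of the equilibrium, with the following property. Let $J$ be $\{l\}$, $\{l-1,l\}$, or $\{l-1\}$ according as $k<\theta_l$, $k=\theta_l$, or $k>\theta_l$. Then*
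$$x>0\ \text{ if }\rho_lk<\min_{j\in J}\eta_j,\qquad x=0\ \text{ if }\rho_lk\ge\min_{j\in J}\bar\eta_j.\tag{5}$$
*If in addition $z<\alpha_l$, then $y=\max\{\eta,\rho_lz\}$ for some $\eta\in[\eta_l,\bar\eta_l]$.*

**(D)** *Let $L=1$. Then $\alpha_1=\kappa_1=\bar\kappa_1$ and $0<\eta_1<\infty$. There are numbers $0\le p^\circ\le p^*<1$ for which the following is a Nash equilibrium. Both players compute*
$$z_{t+1}=\Lambda(o_{t+1})\,\max\big\{\eta_1,\ \rho_1\min\{z_t,\kappa_1\}\big\}.\tag{6}$$
*The attacker plays $k=\min\{z_t,\kappa_1\}$ and $x=\max\{0,\eta_1-\rho_1k\}/(1+\eta_1)$. The defender stops with probability $0$, $p^\circ$, or $p^*$ according as $z_t<\kappa_1$, $z_t=\kappa_1$, or $z_t>\kappa_1$.*

*Proof.* See Appendices A–D. ∎

Theorem 1 says that the attacker steers the defender's belief. Up to ties, it quits just often enough to bring the odds down to $\kappa_l$. While the defender is passive, it starts just often enough to lift them to $\eta_l$. Without the cap $\kappa_1$, Eq. (6) is the multiplicative form of the CUSUM recursion [8].

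Above $\kappa_l$, further evidence makes no difference: the stage game has the same optimal stop probabilities for all $z>\kappa_l$ (Appendix B). If $r_l>\gamma\rho_lM_{l-1}$, Eq. (3) keeps these probabilities bounded away from one.

## V. Scope of the Theorem

### A. The Published Instance

The evaluation in [1] uses $L=7$, $c_l=2/l$, $r_l=20/l$, $g=1$, $\gamma=0.99$, and $\phi_l=1/(2l)$.

**Corollary 1.** *For these parameters and any $f_0,f_1$ with overlapping supports, $r_l>\gamma\rho_lM_{l-1}$ for all $l$. Hence Condition 1 holds, and no equilibrium has $p=1$ at a reached history. For $l=1$, every equilibrium has $p<0.076$, and $p\ge1/21$ when $z>\kappa_1$.*

*Proof.* See Appendix E. ∎

An optimal defender therefore closes the gateway with probability below $7.6\%$ per step, however close its belief is to one. This is far from a rule that stops as soon as the belief crosses a threshold.

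### B. Limits of Threshold Results

**Proposition 1.** *Each of the following occurs in a game with TP2 observations and rewards of the form used in [1].*

1. *$L=1$, and some stationary attacker strategy has no best response of the form "stop if and only if $b\ge\alpha$."*
2. *$L=2$ and $\phi_1>\phi_2$. There are initial odds $z<z'$, with $z<\kappa_2$, such that every equilibrium begins with $p>0.99$ from $z$ and with $p<0.01$ from $z'$.*
3. *$L=2$, Condition 1 holds, and $\alpha_2>\alpha_1$. In no equilibrium from belief $0$ is $p$ a function of $(l,b)$ alone.*

*Proof.* See Appendix F. ∎

Item 1 contradicts Theorem 1.B of [1], [2], which is why our theorem concerns equilibria and not arbitrary opponents. Item 2 shows that (2) can fail without Condition 1. Item 3 shows that the thresholds need not be ordered as in [1], and that the stationarity in part (D) does not extend to $L=2$.

## VI. Related Work

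### A. Stopping Models in Network Security

The closest work is [1], [2]; see also the thesis [3]. Threshold best responses for a related recovery game are stated in [4]. These papers approximate equilibria numerically, whereas Theorem 1 constrains all equilibria exactly.

Existence of the value, its concavity, and recursions such as (1) are known for one-sided partially observed stochastic games [5]. Lemmas 1 and 2 specialize that theory, and we claim no novelty for them. Comparing value functions with $l$ and $l-1$ stops is a standard idea in single-agent multiple stopping [6], [7]. Lemma 3 makes such a comparison when an opponent controls the belief dynamics and may steer them differently at each $l$.

### B. Change Detection and Games with Asymmetric Information

Ritov [9] showed that CUSUM is a Bayes rule against a change time that depends on past observations. The lower barrier in (6) is an instance of his mechanism. De Angelis, Ekström, and Glover [10] construct equilibria of diffusion games in which the informed player randomizes so that a likelihood ratio is reflected. The upper barrier is a discrete counterpart of that idea. CUSUM charts with an upper boundary appear in [11], and randomized stopping by an uninformed detector appears in [12].

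Our setting differs in two ways. The informed player controls both the start and the end of the hidden regime, and the uninformed player has several stops.

## VII. Conclusion and Future Work

Under Condition 1, every equilibrium of the intrusion prevention game has threshold structure. With one stop, four numbers describe an exact equilibrium. For $L\ge2$, we obtain the shape of the defender's strategy but no closed form. Condition 1 is sufficient and cannot be removed, but we do not claim that it is necessary in each instance. It remains open to identify exactly which parameters give (2).

## Appendix A: Proof of Theorem 1.A

Throughout the appendices, we drop the index $l$ from $c,r,\rho$ when it is fixed. We write $Q^p=pQ^S+(1-p)Q^C$ and $D=Q^S-Q^C$.

For a defender strategy $\pi$, let $v_i(\pi)$ be the largest loss the attacker can inflict from state $i$. The worst-case loss from weights $m$ is then $v(\pi)\cdot m$. Let $p$ be the first stop probability of $\pi$, and let $\pi^{a,o}$ be its continuation after action $a$ and observation $o$. Put
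$$W_i=\sum_of_i(o)\big[p\,v_i(\pi^{S,o})+(1-p)\,v_i(\pi^{C,o})\big],$$
with $v=0$ after the last stop. The attacker's Bellman equations are
$$v_0=pc+\gamma\max\{W_0,W_1\},\qquad v_1=\max\{0,\ (1-p)g-pr+\gamma\rho W_1\}.\tag{7}$$
For fixed $\pi$, they define a monotone $\gamma$-contraction on bounded functions of the history.

**Lemma 1.** *The game has a value $F_l$, both players have optimal strategies, and the attacker has one that depends only on $l$, $z$, and the state. $F_l$ is concave, non-decreasing, and Lipschitz, and $0\le F_l(m)\le(c_1+\dots+c_l)m_0$. It is the only homogeneous solution of (1) that is bounded on the simplex.*

*Proof.* The vectors $v(\pi)$ lie in some square $[0,B]^2$. They are non-negative because the attacker can stay out or quit. The strategies form a compact set in the product topology, and $v$ is continuous on it by discounting. By Kuhn's theorem, a lottery over two strategies is equivalent to a behavior strategy, whose vector is at most the corresponding average. Hence
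$$\mathcal V_l=\{v\in[0,B]^2:\ v\ge v(\pi)\text{ for some }\pi\}$$
is compact and convex. Put $\mathcal V_0=\{0\}$, and for now *define* $F_l(m)=\min_{v\in\mathcal V_l}v\cdot m$. The defender can guarantee this amount. The function is concave, non-decreasing, and Lipschitz, and stopping at every step gives the upper bound.

By (7),
$$v(\pi)\cdot m=\max_{k,x}\big[p(cm_0-rk)+(1-p)gk+\gamma\,q\cdot W\big].$$
Let $\mathcal W_l$ be the set of vectors $\big(\sum_of_0(o)v^o_0,\ \sum_of_1(o)v^o_1\big)$ with all $v^o\in\mathcal V_l$. Then $\min_{W\in\mathcal W_l}q\cdot W=G_l(q)$. Minimizing over $\pi$ amounts to minimizing over the compact convex set
$$\{(p,W):\ p\in[0,1],\ W\in p\mathcal W_{l-1}+(1-p)\mathcal W_l\}.$$
The bracket is affine in $(p,W)$ and affine in $(k,x)$. The minimax theorem therefore gives (1). The right side of (1) is a $\gamma$-contraction because $q_0+q_1\le m_0+m_1$, which gives uniqueness.

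Finally, let the attacker play a maximizer of (1) at every public history. Whichever action the defender takes, the current loss plus the discounted continuation value is at least $F_l(m)$. Iterating this inequality shows that the attacker guarantees $F_l(m)$. By homogeneity, the maximizer can be chosen as a function of $(l,z)$. ∎

**Lemma 2.** *At every reached history of a Nash equilibrium, $(p,k,x)$ is a saddle point of the stage game at $m=(1,z)$, meaning that*
$$\min\{Q^C,Q^S\}(k,x)\ \ge\ V_l(z)\ \ge\ \max_{k',x'}Q^p(k',x').\tag{8}$$

*Proof.* The continuation strategies at a reached history form an equilibrium of the game started there, since a profitable deviation there would be profitable overall. Both are therefore optimal.

The defender can take either action and then play optimally from the resulting belief. This holds the attacker to $\min\{Q^C,Q^S\}(k,x)$ and gives the first inequality. The attacker can play any $(k',x')$ and then play optimally. This earns at least $Q^p(k',x')$ and gives the second. ∎

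We use two consequences of (8). First, $(k,x)$ is a maximizer in (1), and every maximizer in (1) also maximizes $Q^p$. Second,
$$p>0\Rightarrow D(k,x)\le0,\qquad p<1\Rightarrow D(k,x)\ge0.\tag{9}$$
The first consequence says that $k$ maximizes the concave function $H_l$ on $[0,z]$. This proves (4).

**Proof of Theorem 1.A.** Existence is Lemma 1. Now let the initial belief be $0$.

Suppose the supports are disjoint. Let the defender stop exactly when $t\ge2$ and $f_1(o_t)>0$. Its loss is then at most $0$. An attacker that never starts guarantees a loss of at least $0$. These strategies form a pure equilibrium.

Suppose the supports overlap. If $v_0(\pi)=0$, then $\pi$ does not stop at $t=1$, nor at $t=2$ when $f_0(o_2)>0$. Let the attacker start at $t=1$, stay at $t=2$ exactly when $f_0(o_2)>0$, and quit at $t=3$. This inflicts a positive loss, a contradiction. Hence
$$M_l\ge V_l(0)>0\qquad(l\ge1).\tag{10}$$
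Against a pure attacker strategy, the public history determines the state while the game lasts. The defender can then stop exactly in state $1$ and lose at most $0$. So no pure attacker strategy is optimal. ∎

## Appendix B: Proof of Theorem 1.B

The proof rests on two lemmas. The first shows that extra weight on state $0$ makes stopping less attractive. The second turns this into monotonicity of $p$, although the attacker's choice also changes with the belief.

Let $V'_{l,+}$ be the right derivative of $V_l$, and define
$$u_l(z)=V_l(z)-zV'_{l,+}(z),\qquad U_l(y)=\sum_{o:\,f_0(o)>0}f_0(o)\,u_l\big(y\Lambda(o)\big).$$
By Lemma 1, $u_l$ is bounded, non-decreasing, and right-continuous, and $V_l(0)=u_l(0)\le u_l\le V_l$. Since $F_l(m)=m_0V_l(m_1/m_0)$ and $F_l(0,\cdot)=0$, the left derivatives of $F_l$ and $G_l$ in their first arguments are $u_l(m_1/m_0)$ and $U_l(q_1/q_0)$. Consequently,
$$F_l(m)=\int_0^{m_0}u_l(m_1/\tau)\,d\tau,\qquad G_l(q)=\int_0^{q_0}U_l(q_1/\tau)\,d\tau.\tag{11}$$

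**Lemma 3.** *Under Condition 1, the following hold for every $l\ge1$.*

1. *$u_l\le u_{l-1}+c_l$.*
2. *For fixed $(k,x)$, $D$ is strictly increasing in $m_0$, and $D\ge(1-\gamma)c_lm_0-(r_l+g)k$.*
3. *$V_l(0)=\gamma M_l$.*

*Proof.* We first derive statements 2 and 3 from statement 1. By (11), the function $K(q)=G_{l-1}(q)+c_lq_0-G_l(q)$ is non-negative and non-decreasing in $q_0$. Statement 2 follows from
$$D=(1-\gamma)c_lm_0+\gamma c_lx-(r_l+g)k+\gamma K(q).$$
At $m=(1,0)$ we have $k=0$, so $D>0$. Hence $V_l(0)=\max_xQ^C=\gamma M_l$.

We prove statement 1 by induction on $l$. Statement 3 at level $l-1$, which is trivial at level $0$, gives
$$u_{l-1}\ge\gamma M_{l-1}.\tag{12}$$
We also have
$$Q^S\le c_lm_0-r_lk+\gamma M_{l-1}(m_0+\rho_lk).\tag{13}$$

*Case 1: $r_l\ge\gamma\rho_lM_{l-1}$.* This case includes $l=1$. By (13) and (12),
$$u_l\le V_l\le c_l+\gamma M_{l-1}\le c_l+u_{l-1}.$$

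*Case 2: $l\ge2$ and $\rho_l\le\rho_{l-1}$.* We first show that
$$\gamma U_{l-1}(\rho_{l-1}z)\le u_{l-1}(z).\tag{14}$$
Take $z'>z$ and a maximizer $(k,x)$ of (1) at level $l-1$ and weights $(1,z')$.

- Suppose $k<z'$. Then $V_{l-1}(k)=V_{l-1}(z')$. Being concave and non-decreasing, $V_{l-1}$ is constant on $[k,\infty)$. Thus $u_{l-1}(z')=\sup V_{l-1}\ge\sup U_{l-1}$.
- Suppose $k=z'$. Choose $\varepsilon>0$ with $z'/(1+\varepsilon)\ge z$, and raise $m_0$ to $1+\varepsilon$ while keeping $(k,x)$. By (11), $Q^C$ rises by at least $\varepsilon\gamma U_{l-1}(\rho_{l-1}z)$. By statement 2 at level $l-1$, so does $Q^S$, and hence so does $F_{l-1}$. By (11), $F_{l-1}$ rises by at most $\varepsilon u_{l-1}(z')$.

In both cases, $u_{l-1}(z')\ge\gamma U_{l-1}(\rho_{l-1}z)$. Letting $z'\downarrow z$ proves (14).

Next, (13) gives $F_l(m)\le(c_l+\gamma M_{l-1})(m_0+m_1)$, and so $M_l\le c_l+\gamma M_{l-1}$. Let $\delta=\sup_z\big(u_l(z)-u_{l-1}(z)\big)<\infty$. Fix $z$ and a maximizer $(k,x)$ at level $l$ and weights $(1,z)$. We bound the left derivative $u_l(z)$ by lowering $m_0$ to $1-\varepsilon$ and exhibiting a feasible choice.

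- Suppose $x>0$, and put $n=q_0+q_1$. Keep $k$ and replace $x$ by $x-\varepsilon q_1/n$. For small $\varepsilon$ this is feasible, and it replaces $q$ by $(1-\varepsilon/n)q$. Then $Q^C$ falls by at most $\varepsilon\gamma M_l$, and $Q^S$ falls by at most $\varepsilon(c_l+\gamma M_{l-1})$. By (12),
$$u_l(z)\le c_l+\gamma M_{l-1}\le c_l+u_{l-1}(z).$$
- Suppose $x=0$, and keep $(k,0)$. Using $U_l\le U_{l-1}+\delta$, then $\rho_lk\le\rho_{l-1}z$ and (14), we get
$$u_l(z)\le\max\{\gamma U_l(\rho_lk),\ c_l+\gamma U_{l-1}(\rho_lk)\}\le\max\{\gamma\delta,c_l\}+u_{l-1}(z).$$

Therefore $\delta\le\max\{\gamma\delta,c_l\}$. Since $\gamma<1$, it follows that $\delta\le c_l$. ∎

Let $\Delta(k)$ be the value of $D$ at $(m_0,k,x)=(1,k,0)$. By homogeneity, $\Delta(k)/k$ is the value of $D$ at $(1/k,1,0)$. By Lemma 3, this is strictly decreasing in $k>0$. Also, $\Delta$ is continuous, $\Delta(0)>0$, and $\Delta(k)\to-\infty$. Hence there is a unique $\theta_l\in(0,\infty)$ with
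$$\Delta>0\text{ on }[0,\theta_l),\qquad\Delta(\theta_l)=0,\qquad\Delta<0\text{ on }(\theta_l,\infty).\tag{15}$$

**Lemma 4.** *Assume Condition 1. Let $(p,k,x)$ and $(p',k',x')$ be saddle points at level $l$, for any two odds. If $k<k'$, then $p\le p'$.*

*Proof.* Put $n=1+\rho k$, $\xi=k/n$, and $\beta=(x+\rho k)/n$. The variable $\xi$ is strictly increasing in $k$. As $x$ runs through $[0,1]$, $\beta$ runs through $[\rho\xi,1]$. Define
$$E=\gamma(\hat G_{l-1}-\hat G_l),\qquad\psi_p=\gamma\hat G_l+pE=\gamma\big(p\hat G_{l-1}+(1-p)\hat G_l\big).$$
The function $\psi_p$ is concave, and
$$Q^p=pc+\big((1-p)g-pr\big)k+n\,\psi_p(\beta),\tag{16}$$
$$D/n=d(\xi,\beta):=c-(c\rho+r+g)\xi+E(\beta).$$
Thus $\beta$ maximizes $\psi_p$ on $[\rho\xi,1]$, and $\beta'$ maximizes $\psi_{p'}$ on $[\rho\xi',1]$.

Suppose $p>p'$. By (9), $d(\xi,\beta)\le0\le d(\xi',\beta')$. Put $\beta''=\max\{\beta,\rho\xi'\}$. We claim that
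$$d(\xi',\beta'')<0\qquad\text{and}\qquad\psi_p(\beta'')\ge\psi_p(\beta').\tag{17}$$

If $\beta''=\beta$, the first inequality holds because $d$ is strictly decreasing in $\xi$. The second holds because $\beta'\ge\rho\xi$.

Otherwise $\beta<\rho\xi'$, so $\beta=\rho\tilde\xi$ for some $\tilde\xi\in[\xi,\xi')$. Then $d(\tilde\xi,\rho\tilde\xi)\le d(\xi,\beta)\le0$. Points of the form $(\xi,\rho\xi)$ correspond to $x=0$, so (15) gives $d(\xi',\rho\xi')<0$. Also, $\beta<\beta''\le\beta'$ and $\psi_p(\beta)\ge\psi_p(\beta')$, so concavity gives the second inequality. This proves (17).

Since $\beta''\ge\rho\xi'$, we also have $\psi_{p'}(\beta')\ge\psi_{p'}(\beta'')$. Adding this to the second inequality in (17) gives
$$(p-p')\big(E(\beta'')-E(\beta')\big)\ge0.$$
But $E(\beta'')-E(\beta')=d(\xi',\beta'')-d(\xi',\beta')<0$, a contradiction. ∎

**Proof of Theorem 1.B.** By Lemma 2, it suffices to consider saddle points.

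*Monotonicity.* If $z<z'$ and $z<\kappa_l$, then (4) gives $k=z<k'$. Lemma 4 then gives (2).

*Odds above $\kappa_l$.* Let $z>\kappa_l$. Some maximizer of (1) has $k=\kappa_l<z$, and it also maximizes $Q^p$. Raising $k$ does not lower $G_l(q)$ or $G_{l-1}(q)$, so we must have $(1-p)g-pr\le0$. That is, $p\ge g/(g+r)$. By concavity, the same point maximizes $Q^p$ over all $k\ge0$. Hence the set of optimal $p$ is the same for every $z>\kappa_l$.

*The threshold.* Let $\alpha_l$ be the infimum of the odds at which some saddle point has $p>0$. Then $p=0$ below $\alpha_l$, and $\alpha_l\le\kappa_l$ by the previous step. If $\alpha_l<z\le\kappa_l$, a positive stop probability occurs at some smaller odds, so $p>0$ by (2). Whenever $p>0$, Eq. (9) and Lemma 3 give $z\ge k\ge(1-\gamma)c/(r+g)$. This is the lower bound on $\alpha_l$.

*The bound (3).* If $k=0$, then $D>0$, so $p=0$ and (3) holds. If $k>0$, the attacker could instead choose $k=0$ with the same $\beta$. By (16), optimality of $k$ forces $(1-p)g-pr+\rho\psi_p(\beta)\ge0$. Since $\psi_p\le\gamma\big(pM_{l-1}+(1-p)M_l\big)$, Eq. (3) follows. ∎

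## Appendix C: Proof of Theorem 1.C

Eq. (4) was proved after Lemma 2. Assume Condition 1, take $\theta_l$ from (15), and fix $k$. As functions of $\beta\in[\rho\xi,1]$, the quantities $Q^C$ and $Q^S$ are increasing affine transforms of $\hat G_l(\beta)$ and $\hat G_{l-1}(\beta)$. We call them branch $l$ and branch $l-1$. The choice $x=0$ corresponds to the odds $y=\rho k$. By (15), $J$ is the set of branches that attain the minimum at $x=0$.

Suppose $\rho k<\eta_j$ for all $j\in J$. By concavity, a small increase of $x$ strictly raises each branch in $J$, and hence raises the minimum. So $x=0$ is not optimal.

Suppose $\rho k\ge\bar\eta_j$ for some $j\in J$. Every $x>0$ strictly lowers branch $j$, and hence lowers the minimum. So $x=0$. This proves (5).

If $z<\alpha_l$, then $p=0$ and $k=z$. Thus $\beta$ maximizes the concave function $\hat G_l$ subject to $y\ge\rho z$, which gives the last claim. ∎

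## Appendix D: Proof of Theorem 1.D

We drop the index $1$. By Lemma 3 and (10), $\hat G(0)=\gamma M<M$ and $\hat G(1)=0<M$. Hence $0<\eta<\infty$.

*The attacker.* Put $G^+(y)=(1+y)M$ for $y\le\eta$, and $G^+(y)=G(1,y)$ for $y\ge\eta$. Then
$$\max_xQ^C=gk+\gamma G^+(\rho k),$$
and the maximum is attained at $y=\max\{\eta,\rho k\}$. This expression is strictly increasing in $k$. The other branch, $Q^S=c-rk$, is independent of $x$ and strictly decreasing in $k$. By Lemma 3, it is the larger one at $k=0$. So $H$ has a unique maximizer $\kappa>0$, where the branches cross, and
$$V(z)=gk+\gamma G^+(\rho k),\qquad k=\min\{z,\kappa\}.\tag{18}$$
For $z<\kappa$ we have $D>0$, so $\alpha=\kappa$. The stated attacker strategy plays a maximizer of (1) and generates the odds (6). It is optimal by the proof of Lemma 1.

*Choosing slopes.* The function $V$ may have kinks, so we must choose its slopes consistently. For a bounded function $w\ge0$, write
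$$W(y)=\sum_{o:\,f_0(o)>0}f_1(o)\,w\big(y\Lambda(o)\big).$$
For $\tau\in[0,1]$, let $\chi_\tau(z)$ be $1$, $\tau$, or $0$ according as $z<\kappa$, $z=\kappa$, or $z>\kappa$. Let $w_\tau$ be the fixed point of the monotone contraction
$$w(z)=\chi_\tau(z)\big[g+\gamma\rho\min\{M,W(\rho z)\}\big].\tag{19}$$
The fixed point is continuous and non-decreasing in $\tau$.

We have $G(1,y)\le(1+y)M$, with equality at $\eta$. So $M$ is a supergradient of $G(1,\cdot)$ at $\eta$. Each one-sided derivative of $G^+$ is therefore the minimum of $M$ and the corresponding derivative of $G(1,\cdot)$. Differentiating (18) shows that $w_0=V'_+$ and $w_1=V'_-$, where we set $V'_-(0)=V'_+(0)$.

For $\tau=0$ and $\tau=1$, the number $W(\eta)$ is thus the right and the left derivative of $G(1,\cdot)$ at $\eta$. These lie on either side of $M$. Choose $\tau$ with $W(\eta)=M$, and put $w=w_\tau$.

Define $u(z)=V(z)-zw(z)$ and $U(y)=\sum_{o:f_0(o)>0}f_0(o)\,u(y\Lambda(o))$. Since $V'_+\le w\le V'_-$, the function $w$ is non-increasing and $u$ is non-decreasing. Also, $G(1,y)=U(y)+yW(y)$. It follows that
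$$U(\eta)=W(\eta)=M,\qquad U(y)\ge M\ge W(y)\quad\text{for }y\ge\eta.\tag{20}$$

*The defender.* For given $z$, let $k=\min\{z,\kappa\}$ and $y=\max\{\eta,\rho k\}$. Then $W(y)=\min\{M,W(\rho k)\}$. Put
$$a=g+\gamma\rho\min\{M,W(\rho\kappa)\},\qquad p^*=\frac a{a+r},\qquad p^\circ=(1-\tau)p^*.$$
With $p$ as in the theorem, (19) becomes
$$w(z)=-pr+(1-p)\big(g+\gamma\rho W(y)\big)\ge0.\tag{21}$$

At the attacker's choice, $Q^C=V(z)$, and also $Q^S=V(z)$ whenever $p>0$. Further, $x>0$ only if $y=\eta$, where $U=W$. Hence
$$V(z)=Q^p=pc+(1-p)\gamma U(y)+kw(z).$$
Since $w$ vanishes above $\kappa$, we have $kw(z)=zw(z)$. With (20), this gives
$$u(z)=pc+(1-p)\gamma\max\{U(y),W(y)\}.\tag{22}$$

An observation with $f_0(o)=0$ leads to $z=\infty$. There we set $(u,w)=(V(\kappa),0)$, as for every $z>\kappa$. Eqs. (21) and (22) say that $(u,w)$ solves (7) for the stated defender strategy. By uniqueness, the worst-case loss of that strategy is $u(z)+zw(z)=V(z)$. It is therefore optimal. ∎

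## Appendix E: Proof of Corollary 1

Let $\mu_0=0$, and take $\mu_1,\dots,\mu_6$ from the table below. Consider the defender that ignores all observations and stops with probability $p_l=(2l-\mu_l)/(2l+40)$. This choice gives $(1-p_l)g-p_lr_l=\phi_l\mu_l$.

Put $X_l=\gamma\big(p_l\mu_{l-1}+(1-p_l)\mu_l\big)$. The inequality $p_lc_l+X_l\le\mu_l$ is equivalent to
$$(2l-\mu_l)\big(2/l-0.99(\mu_l-\mu_{l-1})\big)\le0.01\,\mu_l(2l+40),$$
which the table verifies.

| $l$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\mu_l$ | 1.3 | 2.0 | 2.4 | 2.7 | 2.9 | 3.1 |
| left side, rounded up | 0.500 | 0.614 | 0.975 | 1.076 | 1.435 | 1.205 |
| right side | 0.546 | 0.880 | 1.104 | 1.296 | 1.450 | 1.612 |

It follows also that $\phi_l\mu_l+\rho_lX_l\le\mu_l$. The vectors $(\mu_l,\mu_l)$ are thus a supersolution of (7). Hence $F_l(m)\le\mu_l(m_0+m_1)$ and $M_l\le\mu_l$.

For $l\le6$, we have $r_l\ge10/3>M_{l-1}$. For $l=7$, we have $\gamma\rho_7M_6\le39.897/14<40/14=r_7$. So Condition 1 holds, and (3) excludes $p=1$. For $l=1$, Eq. (3) gives $20p\le1.6435(1-p)$, so $p<0.076$. The lower bound $1/21$ comes from Theorem 1.B. ∎

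## Appendix F: Proof of Proposition 1

**Item 1.** Take $L=1$, $f_0=f_1$, $c_1=2$, $r_1=20$, $g=1$, and $\phi_1=1/2$. Define the attacker as follows.

- At $b=0$, it starts with probability $0.9$.
- At $b=0.9$, it quits in state $1$, and starts with probability $1/2$ in state $0$.
- At all other beliefs, it continues.

The successive beliefs are $0,\ 0.9,\ 1/2,\ 1/3,\ 1/5,\dots$. A threshold rule therefore stops at $t=1$, at $t=2$, or never. Each choice has positive loss. Stopping at $b=1/2$ has loss $0.1\gamma^2(1-10)<0$.

**Item 2.** Take $L=2$, $c_l=2/l$, $r_l=\varepsilon^2/l$, and $g=\varepsilon$. Let $\mu=0.99$ and $\gamma\in(\mu,1)$. Observations lie in $\{0,1\}$, and
$$f_1(1)=1,\qquad f_0(1)=\rho_1=\mu/\gamma,\qquad\rho_2=1.$$

For a defender strategy, let $A$ be its loss when no intrusion ever starts. Let $N$ be the expected discounted number of steps at which it continues, when play begins in state $1$ and the attacker never quits. Neither depends on $\varepsilon$, and
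$$A\le v_0\le A+\frac{\varepsilon}{1-\gamma},\qquad\varepsilon N-2\varepsilon^2\le v_1\le\varepsilon N.$$
At weights $(1,\zeta/\varepsilon)$, the worst-case loss is thus $A+\zeta N+O(\varepsilon)$, uniformly over strategies.

To minimize $A+\zeta N$, it suffices to consider pure strategies that never stop after observing a $0$. Suppose such a strategy stops after $t\ge0$ and after $t+d$ observations of $1$, where $1\le d\le\infty$. Then
$$A=\mu^t(1+2\mu^d),\qquad N=\sum_{j=0}^{t-1}\gamma^j+100\,\gamma^{t+1}(1-\mu^{d-1}).$$
Both are affine in $\mu^{d-1}$, so the best $d$ is $1$ or $\infty$. The least cost for a given $t\le\infty$ is
$$R_t(\zeta)=\mu^t+\zeta\sum_{j=0}^{t-1}\gamma^j+\min\{2\mu^{t+1},\ 100\,\zeta\gamma^{t+1}\}.$$

Let $\zeta=0.011$ and $\zeta'=0.02$, and first evaluate these expressions at $\gamma=1$. We have $R_0(\zeta)=2.1$. For $t\ge1$, Bernoulli's inequality gives $\mu^t+0.011t+1.1\ge2.101$. With $\lambda=-\ln\mu<0.01006$, we also have
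$$2.98\,\mu^t\ge1.09\,e^{1-\lambda t}\ge1.09(2-\lambda t)\ge2.18-0.011t.$$
Hence $R_t(\zeta)\ge2.101$ for all $t\ge1$. On the other hand, $R_1(\zeta')=2.9702<2.98=R_0(\zeta')$.

For $t\le300$, $R_t$ is continuous in $\gamma$. For $t>300$, we have $R_t(\zeta)\ge\zeta\sum_{j<300}\gamma^j$, and this bound tends to $3.3$ as $\gamma\to1$. We can therefore fix $\gamma<1$ such that
$$R_0(\zeta)<\inf_{t\ge1}R_t(\zeta)\le\inf_{t\ge1}R_t(\zeta')<R_0(\zeta').$$

A strategy with first stop probability $p$ has $A+\zeta N\ge pR_0(\zeta)+(1-p)\inf_{t\ge1}R_t(\zeta)$, and likewise for $\zeta'$. An optimal strategy is within $O(\varepsilon)$ of the minimum. So it has $p=1-O(\varepsilon)$ at $z=\zeta/\varepsilon$, and $p=O(\varepsilon)$ at $z'=\zeta'/\varepsilon$. The displayed inequalities also give $V_2(z)<V_2(z')$ for small $\varepsilon$, so $z<\kappa_2$.

**Item 3.** Take $L=2$, a single possible observation, $\rho_1=\rho_2=0$, $\gamma=0.9$, $g=100$, $c_l=127/l$, and $r_l=720/l$. Condition 1 holds, and $G_l=F_l$. We claim that
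$$F_1(m)=\min\{45m_0+100m_1,\ 55m_0\},\qquad F_2(m)=\min\{50m_0+100m_1,\ 62.5m_0\}.$$

By Lemma 1, it suffices to check (1). Both sides vanish at $m_0=0$, so let $m_0=1$. At level $1$, $\max_xQ^C=45+100k$ and $Q^S=127-720k$. They cross at $k=1/10$ with value $55$, as required. At level $2$,
$$Q^C=100k+0.9\min\{50+50x,\ 62.5(1-x)\},$$
$$Q^S=63.5-360k+0.9\min\{45+55x,\ 55(1-x)\}.$$
The unique maximizer of $Q^C$ in $x$ is $1/9$. There $Q^C=50+100k$ and $Q^S=107.5-360k$, which cross at $k=1/8$ with value $62.5$. The average $(5Q^S+18Q^C)/23$ is independent of $k$ and has maximum $62.5$, so no larger value is possible. This proves the claim.

It also shows that $(k,x)=(z,1/9)$ is the unique maximizer at level $2$ for $z\le1/8$, with $D>0$ when $z<1/8$. Hence $\alpha_1=1/10<1/8=\alpha_2$.

Now consider any equilibrium from $z=0$. The defender does not stop at $t=1$. While $l=2$, the attacker plays $x=1/9$, so the odds equal $1/8$ at every $t\ge2$. Since the attacker randomizes its start, $W_0=W_1$ in (7) at each of these histories.

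Let $p_t$ be the stop probability at time $t$ given no earlier stop, and let $v^{(t)}$ be the vector of the continuation strategy. At each such reached history with $t\ge2$, optimality gives
$$v^{(t)}_0+v^{(t)}_1/8=62.5.$$
Indifference at $t=1$ gives $v^{(2)}_0=v^{(2)}_1=500/9$. By (7), $v^{(t)}_1=\max\{0,\,100-460p_t\}$, so $p_2=20/207\in(0,1)$.

After a stop at $t=2$, the continuation is optimal for $F_1$ at $(1,1/8)$. Its vector is a supergradient of $F_1$ there, and so equals $(55,0)$. Indifference at $t=2$ now reads
$$55p_2+(1-p_2)\big(v^{(3)}_0-v^{(3)}_1\big)=0.$$
Thus $v^{(3)}_1>v^{(3)}_0$, which forces $v^{(3)}_1>500/9$ and $p_3<p_2$. Both histories are reached and have the same $(l,b)$. ∎
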